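# Convergence conditions and rates of the special shift splitting iteration method for absolute value equation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu and Li proved that the iteration matrix of their special shift splitting (SS) method for $Ax-|x|=b$ has spectral radius less than one for every shift $\alpha>0$, provided that $A$ is symmetric, $\lambda_{\min}(A)>1$ and the sign matrix is held fixed. We study the nonlinear iteration, in which the signs change, in an implicit and a linearized form. The implicit form converges globally and linearly for all $\alpha>0$ under a resolvent condition that requires neither symmetry nor positive definiteness, and this condition is sharp for normal matrices and $Z$-matrices. For symmetric $A$ with $\lambda_{\min}(A)>1$ we find its exact worst-case convergence factor and the optimal shift. The linearized form converges globally for all $\alpha>0$ if the smallest eigenvalue of $(A+A^T)/2$ exceeds $25/24$, and a nonsymmetric example shows that this constant cannot be replaced by $1$. For symmetric $A$ and $\alpha+\lambda_{\min}(A)>2$, it converges from every starting point if and only if the potential of the equation is bounded below.

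**Keywords:** absolute value equation; shift splitting method; global convergence; optimal parameter

**Mathematics Subject Classification:** 65F10, 65H10, 90C30

## 1. Introduction

We are concerned with the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1.1}$$

where $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and $|x|$ is taken componentwise. This equation is closely related to the linear complementarity problem [1]. Its theory and applications are surveyed in [2].

Iteration methods for (1.1) include the generalized Newton method [3], the SOR-like method [4, 5], and several methods [6–8] built on the shift splitting (SS) of Bai, Yin and Su [9]. For solvable equations, Douglas–Rachford splitting converges when $\|A^{-1}\|\le1$ [10], and a recent predictor-corrector method converges when $\mu(A)\ge1$ [11]. Here and below, $\|\cdot\|$ is the 2-norm and

$$\mu(A)=\lambda_{\min}\big((A+A^T)/2\big).$$

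In [12], Wu and Li put $y=|x|$ and introduced the special SS iteration

$$\begin{bmatrix}\alpha I+A&-I\\-\hat D&2I\end{bmatrix}\begin{bmatrix}x^{(k+1)}\\y^{(k+1)}\end{bmatrix}=\begin{bmatrix}\alpha I-A&I\\\hat D&0\end{bmatrix}\begin{bmatrix}x^{(k)}\\y^{(k)}\end{bmatrix}+\begin{bmatrix}2b\\0\end{bmatrix}, \tag{1.2}$$

with $\alpha>0$ and $\hat D=D(x)=\operatorname{diag}(\operatorname{sign}(x))$. Its iteration matrix is

$$M_\alpha(\hat D)=\begin{bmatrix}\alpha I+A&-I\\-\hat D&2I\end{bmatrix}^{-1}\begin{bmatrix}\alpha I-A&I\\\hat D&0\end{bmatrix}.$$

Their main result [12, Theorem 2.1] gives $\rho(M_\alpha(\hat D))<1$ for all $\alpha>0$ when $A$ is symmetric positive definite and (1.1) is uniquely solvable for every $b$. These hypotheses mean that $A$ is symmetric and $\lambda_{\min}(A)>1$. In [12, Theorem 2.3] the same bound is obtained for nonsymmetric positive definite $A$ under a condition on the eigenvectors of $M_\alpha(\hat D)$, which holds in particular when $\mu(A)>1$. The choice of the optimal $\alpha$ is left open.

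Convergence is inferred in [12] from these spectral bounds. However, $\hat D$ changes during the iteration, so a bound for each fixed $\hat D$ does not suffice. One must also specify where $\hat D$ is evaluated. Evaluating it at the vector it multiplies, as in the SOR-like method [5], gives the *implicit* form of (1.2). Evaluating it at $x^{(k)}$ on both sides gives the *linearized* form. We prove the following results.

1. Under the resolvent condition (2.4) below, for every $\alpha>0$, all products of iteration matrices decay geometrically and the implicit form converges globally. This contains [12, Theorem 2.1] and covers matrices that are neither symmetric nor positive definite. For normal matrices and $Z$-matrices, the condition is also necessary for these geometric bounds (Theorem 2.1).
2. For symmetric $A$ with $\lambda_{\min}(A)>1$, we compute $\max_{\hat D}\rho(M_\alpha(\hat D))$, show that it is the exact worst-case factor of the implicit form, and minimize it over $\alpha$ (Theorem 2.2).
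3. The linearized form converges globally for every $\alpha>0$ if $\mu(A)>25/24$ (Theorem 2.3). It can cycle for a nonsymmetric matrix with $\mu(A)>1$ (Theorem 3.1).
4. For symmetric $A$ and $\alpha+\lambda_{\min}(A)>2$, we give a necessary and sufficient condition for global convergence of the linearized form, without assuming unique solvability (Theorem 2.4).

Within the hypotheses of [12, Theorem 2.1], one case remains undecided: global convergence of the linearized form when both $1<\lambda_{\min}(A)\le25/24$ and $\alpha\le2-\lambda_{\min}(A)$.

Section 2 describes the two forms and proves the convergence theorems. Section 3 contains examples, including the cycle, and Section 4 concludes the paper.

## 2. The special SS iteration method

We first write out the two forms of (1.2).

**The special SS iteration method:** Given $\alpha>0$ and $x^{(0)},y^{(0)}\in\mathbb R^n$, for $k=0,1,2,\ldots$ determine $x^{(k+1)}$ and $y^{(k+1)}$ from

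$$(\alpha I+A)x^{(k+1)}-y^{(k+1)}=(\alpha I-A)x^{(k)}+y^{(k)}+2b \tag{2.1}$$

and one of the equations

$$2y^{(k+1)}=|x^{(k+1)}|+|x^{(k)}|\qquad\text{(implicit form)}, \tag{2.2}$$

$$2y^{(k+1)}=D(x^{(k)})\big(x^{(k+1)}+x^{(k)}\big)\qquad\text{(linearized form)}. \tag{2.3}$$

An implicit step solves an equation of the type $2(\alpha I+A)x-|x|=c$. A linearized step solves the linear system $\big(2(\alpha I+A)-D(x^{(k)})\big)x=c$. If $\|(\alpha I+A)^{-1}\|<2$, both are uniquely solvable by the contraction principle. In that case $M_\alpha(D)$ is defined for every $D$ in the set $\mathcal D$ of diagonal matrices with entries in $[-1,1]$.

We write $F(x)=Ax-|x|-b$, $z^{(k)}=[x^{(k)};y^{(k)}]$, and $z^*=[x^*;|x^*|]$ for a solution $x^*$. Linear convergence means R-linear convergence. The letter $C$ denotes positive constants independent of the iteration index. Let

$$r(A)=\inf_{\Re s\ge0}\sigma_{\min}(A+sI),$$

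which is the complex stability radius of $-A$ [13]. For a unit vector $v$ and $\Re s\ge0$ we have $\|(A+sI)v\|\ge\Re\, v^*(A+sI)v\ge\mu(A)$. Hence $\mu(A)\le r(A)\le\sigma_{\min}(A)$. Our basic assumption is

$$r(SAS^{-1})\ge1\quad\text{and}\quad\sigma_{\min}(SAS^{-1})>1\quad\text{for some positive diagonal matrix }S. \tag{2.4}$$

The substitution $(A,b,x,y)\mapsto(SAS^{-1},Sb,Sx,Sy)$ preserves (1.1) and (2.1)–(2.3), and it conjugates every $M_\alpha(D)$ by $\operatorname{diag}(S,S)$. When using (2.4) we may therefore take $S=I$.

We begin with two lemmas.

**Lemma 2.1.** [1] *If $\sigma_{\min}(A)>1$, then (1.1) has exactly one solution $x^*$ for each $b\in\mathbb R^n$.*

In this situation the triangle inequality gives

$$\|F(x)\|\ge(\sigma_{\min}(A)-1)\|x-x^*\|. \tag{2.5}$$

The next lemma applies the small-gain argument of Zames [14] with exponential weights. See [15] for the use of such arguments in the analysis of algorithms. Put

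$$N(\zeta)=\alpha(1-\zeta)I+(1+\zeta)A,\qquad K(\zeta)=\tfrac12(1+\zeta)^2N(\zeta)^{-1}.$$

**Lemma 2.2.** *Let $R\ge1$ and $\gamma=1/R$. Suppose that $N(\zeta)$ is nonsingular and $\|K(\zeta)\|<1$ for all complex $|\zeta|\le R$. Then (1.1) is uniquely solvable and both forms of the method are well defined. Moreover, there is $C=C(A,\alpha,R)$ such that*

$$\|M_\alpha(D_{k-1})\cdots M_\alpha(D_0)\|\le C\gamma^k\quad\text{for all }D_0,\ldots,D_{k-1}\in\mathcal D, \tag{2.6}$$

*and the implicit form satisfies*

$$\|z^{(k)}-z^*\|\le C\gamma^k\|z^{(0)}-z^*\|\quad\text{for all }b\text{ and }z^{(0)}. \tag{2.7}$$

*Proof.* The first assertions follow from $K(1)=A^{-1}$ and $K(0)=\frac12(\alpha I+A)^{-1}$.

For a formal power series $H=\sum_k h_k\zeta^k$ with vector coefficients, set $\|H\|_m^2=\sum_{k=0}^mR^{2k}\|h_k\|^2$. If a matrix function $G$ is analytic near the disc $|\zeta|\le R$, then

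$$\|GH\|_m\le\max_{|\zeta|=R}\|G(\zeta)\|\,\|H\|_m. \tag{2.8}$$

Indeed, truncating $H$ at degree $m$ changes neither side, and then Parseval's identity applies. Let $\kappa=\max_{|\zeta|=R}\|K(\zeta)\|<1$.

Let $[e_k;\eta_k]$ be either $M_\alpha(D_{k-1})\cdots M_\alpha(D_0)[e_0;\eta_0]$ or the error $z^{(k)}-z^*$ of the implicit form. In both cases

$$(\alpha I+A)e_{k+1}-(\alpha I-A)e_k=\eta_{k+1}+\eta_k.$$

With $E=\sum e_k\zeta^k$, $Y=\sum\eta_k\zeta^k$ and $c=(\alpha I+A)e_0-\eta_0$, this reads

$$E=(1+\zeta)N^{-1}Y+N^{-1}c. \tag{2.9}$$

Put $\epsilon=\|e_0\|+\|\eta_0\|$.

In the first case $2\eta_{k+1}=D_k(e_{k+1}+e_k)$. By (2.8) and (2.9),

$$\|Y\|_m\le\|\eta_0\|+\big\|\tfrac12(1+\zeta)E\big\|_m\le\kappa\|Y\|_m+C\epsilon .$$

Thus $\|Y\|_m\le C\epsilon$, and (2.9) gives $\|E\|_m\le C\epsilon$.

In the second case let $w_k=|x^{(k)}|-|x^*|$ and $W=\sum w_k\zeta^k$. Then $\|w_k\|\le\|e_k\|$ and $2Y=(1+\zeta)W+2\eta_0-w_0$. Substitution in (2.9) yields

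$$E=KW+N^{-1}\big((1+\zeta)(\eta_0-\tfrac12w_0)+c\big).$$

So $\|E\|_m\le\kappa\|E\|_m+C\epsilon$, and again $\|E\|_m+\|Y\|_m\le C\epsilon$.

The constants do not depend on $m$. Keeping only the coefficient of degree $m$ gives (2.6) and (2.7). □

Recall that a $Z$-matrix is a matrix whose off-diagonal entries are nonpositive.

**Theorem 2.1.** *Let $A$ satisfy (2.4). Then (1.1) is uniquely solvable, and for every $\alpha>0$ the bounds (2.6) and (2.7) hold with some $C>0$ and $\gamma<1$. In particular, $\rho(M_\alpha(D))<1$ for all $D\in\mathcal D$, and the implicit form converges linearly from every starting point.*

*Conversely, let $A$ be normal or a $Z$-matrix. If $\rho(M_\alpha(I))<1$ for all sufficiently large $\alpha$, then (2.4) holds. Consequently, for such $A$, condition (2.4) is necessary for either (2.6) or (2.7) to hold, with some $\gamma<1$, for every $\alpha>0$.*

*Proof.* Take $S=I$. For $|\zeta|\le1$ and $\zeta\ne-1$, the number $s=\alpha(1-\zeta)/(1+\zeta)$ has nonnegative real part, and

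$$N(\zeta)=(1+\zeta)(A+sI),\qquad K(\zeta)=\tfrac12(1+\zeta)(A+sI)^{-1}.$$

Thus $N(\zeta)$ is nonsingular, and $\|K(\zeta)\|\le|1+\zeta|/2<1$ if $\zeta\neq1$. Also $\|K(1)\|=\|A^{-1}\|<1$, $N(-1)=2\alpha I$ and $K(-1)=0$. By compactness, the hypotheses of Lemma 2.2 hold for some $R>1$. This proves the first part.

For the converse, a block determinant computation shows that the eigenvalues of $M_\alpha(I)$ are the zeros of

$$\chi_a(\lambda)=2\alpha\lambda(\lambda-1)+2a\lambda(\lambda+1)-(\lambda+1)^2, \tag{2.10}$$

where $a$ runs over the eigenvalues of $A$. Since $\chi_1(1)=0$, we must have $a\ne1$. By the implicit function theorem applied to $\chi_a/(2\alpha)$, one zero is

$$\lambda=1+2(1-a)/\alpha+O(\alpha^{-2})\qquad(\alpha\to\infty).$$

Hence $\Re a\ge1$.

If $A$ is normal, then $\sigma_{\min}(A+sI)=\min_a|a+s|$, and (2.4) follows with $S=I$. If $A$ is a $Z$-matrix, then $A-I$ is a $Z$-matrix whose real eigenvalues are positive. Such a matrix has a positive definite symmetric part after a suitable positive diagonal similarity [16, Chapter 6, Theorem 2.3]. So $\mu(SAS^{-1})>1$ for some $S$, which gives (2.4).

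Finally, (2.6) clearly implies $\rho(M_\alpha(I))\le\gamma$. So does (2.7): choose $b$ with $x^*>0$ and start near $z^*$. The vectors $x^{(k)}$ then stay positive, and each step multiplies the error by $M_\alpha(I)$. □

For symmetric matrices, Lemma 2.2 yields the exact rate.

**Theorem 2.2.** *Let $A$ be symmetric with extreme eigenvalues $1<\lambda_{\min}\le\lambda_{\max}$. For $\alpha>0$ put*

$$R_+=\sqrt{(\lambda_{\min}-\alpha)^2+4\alpha}+\lambda_{\min}-\alpha-1,\qquad R_-=\sqrt{(\lambda_{\max}-\alpha)^2+4\alpha}-\lambda_{\max}+\alpha+1,$$

*and $\varrho(\alpha)=1/\min\{R_+,R_-\}$. Then*

$$\max_{D\in\mathcal D}\rho(M_\alpha(D))=\rho(M_\alpha(I))=\varrho(\alpha)<1 .$$

*Each of (2.6) and (2.7) holds for every $\gamma>\varrho(\alpha)$ and fails for every $\gamma<\varrho(\alpha)$. The unique minimizer of $\varrho$ and the minimum value are*

$$\alpha_*=\frac{(R_*-1)(2\lambda_{\max}-1+R_*)}{2(R_*+1)},\qquad\varrho(\alpha_*)=\frac1{R_*},$$

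*where $R_*$ is the only root in $(1,2\lambda_{\min}-1)$ of*

$$(R+1)^2(2\lambda_{\min}-1-R)=(R-1)^2(2\lambda_{\max}-1+R). \tag{2.11}$$

*Proof.* For an eigenvalue $a$ of $A$, set

$$n_a(t)=\alpha(1-t)+a(1+t),\qquad\psi_a(t)=t^2\chi_a(1/t)=2n_a(t)-(1+t)^2 .$$

The quadratic $\psi_a$ is concave, with $\psi_a(1)=4(a-1)>0$ and $\psi_a(-1)=4\alpha>0$. Its zeros $a-\alpha-1\pm\sqrt{(a-\alpha)^2+4\alpha}$ therefore lie on opposite sides of $[-1,1]$. The value $\psi_a(t)$ increases with $a$ for $t>1$ and decreases with $a$ for $t<-1$. So, as $a$ runs over the spectrum, the zeros nearest to the origin on the two sides are $R_+$ and $-R_-$. By (2.10), $\rho(M_\alpha(I))=\varrho(\alpha)<1$.

Let $1\le R<\min\{R_+,R_-\}$, $|\zeta|\le R$ and $t=\Re\zeta$. Then

$$2|n_a(\zeta)|-|1+\zeta|^2\ge2n_a(t)-1-2t-R^2 .$$

The right side is affine in $t$ and equals $\psi_a(\pm R)>0$ at $t=\pm R$, so it is positive on $[-R,R]$. Thus $N(\zeta)$ is nonsingular and

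$$\|K(\zeta)\|=\max_a\frac{|1+\zeta|^2}{2|n_a(\zeta)|}<1.$$

Lemma 2.2 gives (2.6) and (2.7) for all $\gamma>\varrho(\alpha)$, and hence $\rho(M_\alpha(D))\le\varrho(\alpha)$ for $D\in\mathcal D$. As shown at the end of the previous proof, either bound forces $\gamma\ge\rho(M_\alpha(I))$.

The value $\psi_a(t)$ decreases with $\alpha$ for $t>1$ and increases with $\alpha$ for $t<-1$. As $\alpha$ runs over $(0,\infty)$, $R_+$ therefore decreases strictly from $2\lambda_{\min}-1$ to $1$, while $R_-$ increases strictly from $1$ to $\infty$. So $\varrho$ is smallest exactly where $R_+=R_-$. Eliminating $\alpha$ from $\psi_{\lambda_{\min}}(R)=\psi_{\lambda_{\max}}(-R)=0$ gives (2.11) and the formula for $\alpha_*$. The root is unique because, on the stated interval, $(R+1)^2/(R-1)^2$ decreases and $(2\lambda_{\max}-1+R)/(2\lambda_{\min}-1-R)$ increases. □

We compare this with the one-step shift splitting scheme

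$$(\alpha I+A)x^{(k+1)}=(\alpha I-A)x^{(k)}+2|x^{(k)}|+2b.$$

For the matrices of Theorem 2.2, Li and Yin [7, Theorem 3.3] proved its convergence when $\alpha>1+(\lambda_{\max}-\lambda_{\min})/2$. Some restriction on $\alpha$ is unavoidable for that scheme. For $n=1$ and $x^*<0$, the derivative of its iteration map at $x^*$ is $(\alpha-A-2)/(\alpha+A)$, which is below $-1$ when $\alpha<1$. Theorems 2.1 and 2.2 allow every positive shift.

We now turn to the linearized form. Its error is not governed by a product of the matrices $M_\alpha(D)$ until the signs of $x^*$ have been found, so a different argument is needed. The main tool is the following scalar inequality.

**Lemma 2.3.** *Let $x_0,\ldots,x_m\in\mathbb R$, and let $s_k\in[-1,1]$ satisfy $s_kx_k=|x_k|$. For $k\ge1$ put $d_k=x_k-x_{k-1}$ and $y_k=\frac12s_{k-1}(x_k+x_{k-1})$. Then*

$$\sum_{k=2}^md_k(y_k-y_{k-1})\le\frac{25}{24}\sum_{k=2}^md_k^2+\frac32d_1^2 .$$

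*Proof.* The left side is affine in the $s_k$, so we may assume that each $s_k$ is $1$ or $-1$. With $c_k=|x_k|-y_k$ we have

$$y_{k+1}-y_k=\tfrac12s_kd_{k+1}+c_k. \tag{2.12}$$

For a given $k$ write $p=|x_{k-1}|$, $q=|x_k|$ and $d=d_k$, and let $t_\pm=\max\{\pm t,0\}$. The following table lists $c_k$ and defines two numbers $u_k$ and $v_k$.

| $(s_{k-1},s_k)$ | $c_k$ | $u_k$ | $v_k$ |
|---|---|---|---|
| $(1,1)$ | $\frac12(q-p)$ | $\frac16d_+^2+\frac38d_-^2$ | $\frac38d_+^2+\frac16d_-^2$ |
| $(1,-1)$ | $\frac12(3q-p)$ | $\frac16d_+^2+\frac38d_-^2$ | $\frac38d_+^2+\frac16d_-^2$ |
| $(-1,-1)$ | $\frac12(q-p)$ | $\frac1{24}d^2$ | $\frac32d^2$ |
| $(-1,1)$ | $\frac12(3q-p)$ | $\frac38p^2+\frac32q^2$ | $\frac76p^2+\frac{37}{12}pq+\frac1{24}q^2$ |

In the last row $d=p+q$. Thus in every row

$$u_k+v_k=\big(\tfrac{25}{24}-\tfrac12s_{k-1}\big)d_k^2,\qquad0\le u_k\le\tfrac32d_k^2. \tag{2.13}$$

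We claim that, with $c=c_k$,

$$u_k-c\,d_{k+1}+v_{k+1}\ge0\qquad(1\le k<m). \tag{2.14}$$

Suppose that $s_k=1$. Minimizing over $d_{k+1}$ gives

$$v_{k+1}-c\,d_{k+1}\ge-\tfrac23c_+^2-\tfrac32c_-^2 .$$

If $s_{k-1}=1$, then $c=d/2$ and the right side equals $-u_k$. If $s_{k-1}=-1$, then $c_+\le3q/2$ and $c_-\le p/2$, so the right side is at least $-u_k$.

Suppose that $s_k=-1$. Then $u_k\ge c^2/6$. This is an equality if $s_{k-1}=-1$, while for $s_{k-1}=1$ it follows from $u_k=\frac38(p+q)^2$ and $|c|\le\frac32(p+q)$. If $s_{k+1}=-1$, the left side of (2.14) is therefore at least $\frac16(c-3d_{k+1})^2$. If $s_{k+1}=1$, put $t=x_{k+1}\ge0$, so that $d_{k+1}=q+t$. The function $c^2/6-c(q+t)$ decreases for $c\le3(q+t)$, and the table gives $c\le3q/2$. Hence the left side of (2.14) is at least

$$-\tfrac98q^2-\tfrac32qt+\tfrac76q^2+\tfrac{37}{12}qt+\tfrac1{24}t^2\ge0 .$$

This proves (2.14).

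By (2.12)–(2.14),

$$\tfrac{25}{24}d_{k+1}^2-d_{k+1}(y_{k+1}-y_k)=u_{k+1}+v_{k+1}-c_kd_{k+1}\ge u_{k+1}-u_k .$$

Sum over $k=1,\ldots,m-1$ and use $u_m\ge0$ and $u_1\le\frac32d_1^2$. □

For the iterates of the linearized form we now write

$$d_k=x^{(k)}-x^{(k-1)},\quad\delta_k=y^{(k)}-y^{(k-1)},\quad g_k=Ax^{(k)}-y^{(k)}-b,\quad D_k=D(x^{(k)}).$$

Equation (2.1) and these definitions give

$$g_k+g_{k-1}=-\alpha d_k,\qquad g_k-g_{k-1}=Ad_k-\delta_k. \tag{2.15}$$

**Lemma 2.4.** *Every sequence generated by the linearized form satisfies*

$$\|g_k\|+\|F(x^{(k)})\|\le C(\|d_k\|+\|d_{k-1}\|),\qquad k\ge2. \tag{2.16}$$

*If (2.6) holds and $x^{(k)}$ tends to a solution $x^*$, then $\|z^{(k)}-z^*\|=O(\gamma^k)$.*

*Proof.* From $y^{(k)}=|x^{(k-1)}|+\frac12D_{k-1}d_k$ we obtain

$$\|\delta_k\|\le\tfrac12\|d_k\|+\tfrac32\|d_{k-1}\|,\qquad\big\|y^{(k)}-|x^{(k)}|\big\|\le\tfrac32\|d_k\|.$$

Since $2g_k=(A-\alpha I)d_k-\delta_k$ and $F(x^{(k)})=g_k+y^{(k)}-|x^{(k)}|$, (2.16) follows.

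If $x^{(k)}\to x^*$, then $D_kx^*=|x^*|$ for large $k$. For these $k$ we have $z^{(k+1)}-z^*=M_\alpha(D_k)(z^{(k)}-z^*)$, and (2.6) applies. □

Thus, in the setting of Theorem 2.2, every run of the linearized form that converges to $z^*$ has asymptotic factor at most $\varrho(\alpha)$. This factor is attained when $x^*>0$ and the initial error is a small dominant eigenvector of $M_\alpha(I)$.

**Theorem 2.3.** *Let $A\in\mathbb R^{n\times n}$ and $\alpha>0$ satisfy one of the following conditions:*

*(a) $\mu(A)>25/24$;*

*(b) $r(A)>2$;*

*(c) $r(A)>1$ and $\alpha>(r(A)+\|A\|)/(r(A)-1)$.*

*Then, for every $b$ and every starting point, the linearized form converges linearly to the unique solution of (1.1).*

*Proof.* Each condition implies (2.4) with $S=I$. By Theorem 2.1 and Lemma 2.4, it suffices to show that $x^{(k)}\to x^*$.

Assume (a). The inner product of the two identities in (2.15) is

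$$\|g_k\|^2-\|g_{k-1}\|^2=\alpha\big(d_k^T\delta_k-d_k^TAd_k\big).$$

Summing over $k=2,\ldots,m$ and applying Lemma 2.3 to each component, we get

$$\frac1\alpha\|g_m\|^2+\Big(\mu(A)-\frac{25}{24}\Big)\sum_{k=2}^m\|d_k\|^2\le\frac1\alpha\|g_1\|^2+\frac32\|d_1\|^2 .$$

Hence $d_k\to0$. Now (2.16) and (2.5) give $x^{(k)}\to x^*$.

Assume (b) or (c), and let $r=r(A)$. We use the notation of the proof of Lemma 2.2 with $R=1$ and $[e_k;\eta_k]=z^{(k)}-z^*$. Equation (2.9) still holds. Since $\eta_{k+1}=w_k+\frac12D_k(e_{k+1}-e_k)$,

$$\|Y\|_m\le\|\eta_0\|+\|E\|_m+\big\|\tfrac12(1-\zeta)E\big\|_m .$$

On the closed unit disc, the function $G=(1+\zeta)N^{-1}$ satisfies $\|G\|\le1/r$ and $\alpha(1-\zeta)G=(1+\zeta)(I-AG)$. Therefore (2.8) and (2.9) yield

$$\|Y\|_m\le\Big(\frac1r+\min\Big\{\frac1r,\frac{r+\|A\|}{\alpha r}\Big\}\Big)\|Y\|_m+C .$$

The factor in parentheses is less than one. So $\|Y\|_m$ and $\|E\|_m$ are bounded in $m$, and $e_k\to0$. □

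For symmetric $A$, the residual $F$ is the gradient of the potential

$$f(x)=\tfrac12x^TAx-\tfrac12x^T|x|-b^Tx,$$

which was used by Noor et al. [17]. The next theorem allows $f$ to be nonconvex. The passage from descent to linear convergence in its proof follows the error bound method of Luo and Tseng [18].

**Theorem 2.4.** *Let $A$ be symmetric, $b\in\mathbb R^n$, $\alpha>0$ and $\alpha+\lambda_{\min}(A)>2$. The linearized form converges to a solution of (1.1) from every starting point if and only if $f$ is bounded below. In that case the convergence is linear.*

*Proof.* The method is well defined because $\|(\alpha I+A)^{-1}\|<1/2$. The first identity in (2.15) gives

$$d_k^Tg_k=-\frac\alpha2\|d_k\|^2-\frac1{2\alpha}\big(\|g_k\|^2-\|g_{k-1}\|^2\big).$$

By (2.3), $2d_k^Ty^{(k)}=(x^{(k)})^TD_{k-1}x^{(k)}-(x^{(k-1)})^T|x^{(k-1)}|$. Hence we also have

$$d_k^Tg_k=f(x^{(k)})-f(x^{(k-1)})+\tfrac12d_k^TAd_k+\tfrac12(x^{(k)})^T(D_k-D_{k-1})x^{(k)} .$$

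If the $i$th diagonal entries of $D_k$ and $D_{k-1}$ differ, then $|x_i^{(k)}|\le|(d_k)_i|$. So the last term is at least $-\|d_k\|^2$. Put $\Phi_k=f(x^{(k)})+\|g_k\|^2/(2\alpha)$ and $\beta=(\alpha+\lambda_{\min}(A)-2)/2>0$. Comparing the two identities gives

$$\Phi_k\le\Phi_{k-1}-\beta\|d_k\|^2 . \tag{2.17}$$

The solution set of (1.1) is the union of the polyhedra $X_\Sigma=\{x:\Sigma x\ge0,\ (A-\Sigma)x=b\}$, where $\Sigma=\operatorname{diag}(\pm1)$. Since $\nabla f$ vanishes on each convex set $X_\Sigma$, the function $f$ takes only finitely many values on the solution set.

Suppose that $f$ is unbounded below. Choose $x^{(0)}$ with $f(x^{(0)})$ below all these values, and put $y^{(0)}=Ax^{(0)}-b$. Then $f(x^{(k)})\le\Phi_k\le\Phi_0=f(x^{(0)})$, so $x^{(k)}$ cannot tend to a solution.

Suppose that $f$ is bounded below. Then $\Phi_k$ decreases to a finite limit $\Phi_\infty$, and $d_k\to0$. By (2.16), $g_k\to0$ and $F(x^{(k)})\to0$.

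If $X_\Sigma$ is empty, then $\|F\|$ is bounded away from zero on the orthant $\Sigma x\ge0$, because the image of this orthant under $A-\Sigma$ is closed and does not contain $b$. If $X_\Sigma$ is nonempty, we use Hoffman's theorem [19]: the distance to the solution set of a fixed consistent system of linear equations and inequalities is at most a constant times the norm of the violation. It gives $\operatorname{dist}(x,X_\Sigma)\le C\|F(x)\|$ on that orthant. Hence, for large $k$, there is a solution $\bar x_k$ with $\|x^{(k)}-\bar x_k\|\le C\|F(x^{(k)})\|$.

Since $\nabla f$ is Lipschitz continuous and vanishes at $\bar x_k$,

$$|f(x^{(k)})-f(\bar x_k)|\le C\|F(x^{(k)})\|^2 .$$

Thus $f(\bar x_k)\to\Phi_\infty$. Only finitely many values are possible, so $f(\bar x_k)=\Phi_\infty$ for large $k$. For such $k$, (2.16) and (2.17) give

$$\Phi_k-\Phi_\infty\le C\big(\|d_k\|^2+\|d_{k-1}\|^2\big)\le\frac C\beta(\Phi_{k-2}-\Phi_k).$$

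It follows that $\Phi_k-\Phi_\infty\le\frac{C}{C+\beta}(\Phi_{k-2}-\Phi_\infty)$. By (2.17), $\|d_k\|$ decays geometrically. So $x^{(k)}$ converges linearly to a zero $x^*$ of $F$, and $y^{(k)}=Ax^{(k)}-b-g_k$ converges linearly to $|x^*|$. □

In particular, if $A$ is symmetric with $\lambda_{\min}(A)>1$, then $f$ is bounded below and the linearized form converges globally for every $\alpha\ge1$.

## 3. Examples

We first illustrate the theorems and then construct the cycle announced in the introduction.

**Example 1.** Let $A=\operatorname{tridiag}(-1,4,-1)$, as in [4, 12]. Its spectrum lies in $(2,6)$, so both forms converge for all $\alpha>0$, all $b$ and all starting points. As $n\to\infty$, equation (2.11) becomes $R^3+4R^2-13R+4=0$. This gives $\alpha_*\approx1.92$ and $\varrho(\alpha_*)\approx0.54$. This shift is optimal in the worst case, and a particular right-hand side may favor a different one.

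**Example 2.** Let

$$A_1=\begin{bmatrix}4&10\\0&4\end{bmatrix},\qquad A_2=\begin{bmatrix}3&5/2\\5/2&3\end{bmatrix}.$$

We have $\mu(A_1)=-1$, so $A_1$ is not positive definite. However, $\sigma_{\min}(A_1+sI)=\sqrt{25+|4+s|^2}-5$. Thus $r(A_1)=\sqrt{41}-5>1$, and Theorem 2.1 applies.

The matrix $A_2$ has $\|A_2^{-1}\|=2$. For $b=(1,1)^T$, the AVE has the three solutions $(2/9,2/9)^T$, $(6/7,-2/7)^T$ and $(-2/7,6/7)^T$. A check in each quadrant shows that $x^TA_2x>x^T|x|$ for $x\ne0$. So $f$ is bounded below for every $b$, and Theorem 2.4 gives global linear convergence for $\alpha>3/2$. Neither matrix is covered by [12].

The last result shows that $25/24$ cannot be replaced by $1$ in Theorem 2.3. Cycles with circulant symmetry were used for the heavy-ball method in [20].

**Theorem 3.1.** *For every $\alpha>0$ there are a normal matrix $A\in\mathbb R^{21\times21}$ with $\mu(A)>1$ and a vector $b$ for which the linearized form has a cycle of length $21$. This cycle attracts an open set of starting points.*

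*Proof.* Let $n=21$ and $\theta_j=2\pi j/n$. For an $n$-periodic sequence $\xi$ write $\hat\xi_j=\sum_{k=0}^{n-1}\xi_ke^{-ik\theta_j}$. Put

$$\tau=\frac{2n-1}{\sum_{j=1}^{n-1}\csc(\theta_j/2)},\qquad\omega_j=i\tau e^{i\theta_j/2}\quad(1\le j<n).$$

The denominator is $42.37\ldots$, so $0.95<\tau<1$. Since $\omega_{n-j}=\overline{\omega_j}$, the conditions

$$\xi_0=0,\qquad\hat\xi_j=-\frac{(1+\omega_j)e^{-i\theta_j}}{2\sin^2(\theta_j/2)}\quad(1\le j<n)$$

define a real $n$-periodic sequence. Fourier inversion gives

$$\xi_1=\frac1n\sum_{j=1}^{n-1}\Re\big(\hat\xi_j(e^{i\theta_j}-1)\big)=\frac1n\sum_{j=1}^{n-1}\big(\tau\csc(\theta_j/2)-1\big)=1.$$

For $2\le k\le n$, summing two geometric series gives

$$\xi_{k+1}-2\xi_k+\xi_{k-1}=\frac2n\sum_{j=1}^{n-1}(1+\omega_j)e^{i(k-1)\theta_j}=-\frac2n\Big(1+\tau\cot\frac{(2k-1)\pi}{2n}\Big). \tag{3.1}$$

We show that $\xi_1,\ldots,\xi_{n-1}$ are positive. Taking $k=n$ and using $\cot(\pi/42)>13$, we find $1+\xi_{n-1}>\frac2{21}(0.95\cdot13-1)>1$. So $\xi_{n-1}>0$. The right side of (3.1) increases with $k$. The differences $\xi_k-\xi_{k-1}$, $2\le k\le n$, therefore form a convex sequence whose last term is negative. Once one of them is nonpositive, so are all later ones. Hence $\xi_k\ge\min\{\xi_1,\xi_{n-1}\}>0$ for $1\le k<n$.

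Let $s_k=-1$ if $n$ divides $k$ and $s_k=1$ otherwise, and put $\eta_k=\frac12s_{k-1}(\xi_k+\xi_{k-1})$. Then $\hat\eta_j=\frac12(1+e^{-i\theta_j})\hat\xi_j-e^{-i\theta_j}$. Since $|\omega_j|<1$, we have $\Re(1+\omega_j)^{-1}>1/2$, and so

$$\Re\frac{\hat\eta_j}{\hat\xi_j}=\cos^2\frac{\theta_j}2+2\sin^2\frac{\theta_j}2\,\Re\frac1{1+\omega_j}>1\qquad(1\le j<n). \tag{3.2}$$

Now subtract a small $\varepsilon>0$ from every $\xi_k$ and redefine $\eta_k$ by the same formula. The strict inequalities $\Re(\hat\eta_j/\hat\xi_j)>1$ persist, and now $s_k=\operatorname{sign}(\xi_k)$ for all $k$.

Let $\phi_j=(e^{il\theta_j})_{l=0}^{n-1}$, and define the circulant matrix $A$ by $A\phi_j=a_j\phi_j$, where

$$a_0=2,\qquad a_j=\hat\eta_j/\hat\xi_j-i\alpha\tan(\theta_j/2)\quad(1\le j<n).$$

The tangents are finite because $n$ is odd, and $a_{n-j}=\overline{a_j}$. Thus $A$ is real and normal, with $\mu(A)=\min_j\Re a_j>1$. Set

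$$b=\tfrac1n(2\hat\xi_0-\hat\eta_0)\phi_0,\qquad x^{(k)}=(\xi_{k+l})_{l=0}^{n-1},\qquad y^{(k)}=(\eta_{k+l})_{l=0}^{n-1}.$$

Equation (2.3) holds by the definition of $\eta$. The $\phi_0$-component of (2.1) holds by the choice of $b$. For $j\ne0$, the $\phi_j$-component of (2.1) is

$$\big(\alpha(e^{i\theta_j}-1)+a_j(e^{i\theta_j}+1)\big)\hat\xi_j=(e^{i\theta_j}+1)\hat\eta_j,$$

which holds by the choice of $a_j$. So $z^{(k)}$ is an orbit of the linearized form. Its least period is $21$, because $\xi$ has exactly one negative term in each period.

No component of any $x^{(k)}$ is zero. As long as another orbit has the same signs, its difference from $z^{(k)}$ is multiplied at each step by $M_\alpha(D(x^{(k)}))$. By (2.6) and induction, an orbit that starts close enough to $z^{(0)}$ keeps these signs and approaches the cycle. □

The matrix in Theorem 3.1 satisfies the hypotheses of [12, Theorem 2.3]. The convergence conclusion of that theorem therefore fails for the linearized form, although its spectral bound holds.

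## 4. Conclusions

We have replaced the fixed-sign spectral bound of [12] by convergence theorems for the nonlinear special SS iteration. The implicit form converges for every positive shift under (2.4), a condition that is sharp for normal matrices and $Z$-matrices. For symmetric $A$ with $\lambda_{\min}(A)>1$, Theorem 2.2 answers the optimal parameter question of [12] in the worst-case sense.

For the linearized form, let $\mu_*$ be the smallest constant such that $\mu(A)>\mu_*$ guarantees global convergence for all $\alpha>0$ and all $b$. Theorems 2.3 and 3.1 show that $1<\mu_*\le25/24$. We have not determined $\mu_*$. Nor have we decided whether the linearized form always converges for symmetric $A$ with $1<\lambda_{\min}(A)\le25/24$ and $0<\alpha\le2-\lambda_{\min}(A)$.
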